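# The Optimal Exponent for Approximating the Slide Loss Support Vector Machine under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Slide loss support vector machine ($\ell_s$-SVM) of Li and Zhang replaces the $0/1$ loss by a Lipschitz loss. It is trained by a working set method whose limit, when it exists, is a local minimizer. We determine the cost of a global guarantee. Suppose that some global minimizer has radius–margin ratio at most a given $B$. We give a randomized working set method that approximates the optimal value within a factor $1+\xi$, in time $2^{O(B^2/\xi)}$ times a polynomial and with $O(B^2/\xi)$ support vectors. For $B\ge3$ and small $\xi$, the order of the number of support vectors is optimal. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), so is the order of the exponent. The bounds are uniform over all Slide losses and the hard margin loss, so they do not depend on the Lipschitz constant. For the ramp loss without a bias term, and for the hinge loss truncated at $2$, the same statements hold with $B^2/\xi^2$ in place of $B^2/\xi$.

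## I. Introduction

The support vector machine (SVM) of Cortes and Vapnik [1] chooses a hyperplane by balancing its margin against its training loss. For a training set $\{(x_i,y_i):i\in[m]\}\subseteq\mathbb R^n\times\{\pm1\}$ and $C>0$, consider

$$\min_{w,b}\ F(w,b):=\frac12\|w\|^2+C\sum_{i=1}^m\ell_s\big(u_i(w,b)\big),\qquad u_i(w,b):=1-y_i(\langle w,x_i\rangle+b).\tag{1}$$

Bounded losses limit the influence of outliers. Well-known examples are the hard margin $0/1$ loss [2], [4], the ramp loss [2] and the truncated hinge loss [3]. Li and Zhang [5] proposed the Slide loss

$$\ell_s(t)=\min\Big\{1,\frac{(t-\epsilon)_+}{v-\epsilon}\Big\},\qquad 0<\epsilon<v<1,$$

and named its Lipschitz continuity as a main advantage over the $0/1$ loss. They related local minimizers of (1) to proximal stationary points. They also showed that their working set ADMM, if it converges, reaches a local minimizer. The analysis of ADMM in [4] and the recent duality theory in [6] are local as well.

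Local optimality gives no approximation guarantee. The constant classifier $(w,b)=(0,2)$ is a local minimizer on every training set, because all losses are constant near it. We therefore ask how much time, and how many support vectors, are needed to come within a factor $1+\xi$ of the optimal value $F^*$. The bounds will depend on the radius–margin ratio $B$ of a global minimizer.

The closest results concern large margin classification with outliers, a subject that goes back to Ben-David and Simon [7]. Allow a relative error $\xi$ in both the margin and the number of outliers. Up to polynomial factors, Diakonikolas, Kane and Manurangsi [9] obtain time $2^{O(B^2\xi^{-2}\log(1/\xi))}$, and Ding and Xu [10], [11] obtain $2^{O(B^2\xi^{-1}\log(1/\xi))}$. For the hard margin loss, trying every number of outliers turns such a method into a $(1+O(\xi))$-approximation of the objective.

On the negative side, [8] proves a lower bound $2^{B^{2-o(1)}}$ for constant-factor proper learning under ETH, which does not address the dependence on $\xi$. Goel et al. [12] obtain a tight exponent for fitting one ReLU with the squared loss, under a hypothesis on densest subgraphs. Sharp bounds on the number of support vectors are known for the separable SVM [13], [14], and for matching a hinge loss by a classification error [15]. We know of no matching bounds for (1).

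We treat the larger range $0\le\epsilon<1$ and $\epsilon\le v\le2-\epsilon$. For $v=\epsilon$, the loss is the indicator of $t>\epsilon$. We also treat the model *without bias*, in which $b=0$. Put

$$\nu:=\frac{v-\epsilon}{1-\epsilon}\in[0,2],\qquad 
\kappa:=\begin{cases}2-\nu&\text{with bias},\\ (1-\nu)_+&\text{without bias},\end{cases}\qquad 
E:=\frac{B^2}{\xi(\xi+\kappa)}.\tag{2}$$

Our contributions are the following.

- **Lower bounds.** We construct training sets on which $F^*$ is an affine function of the independence number of a graph. For $B\ge3$ and $\xi$ below a constant, they show that $\Omega(E)$ support vectors can be necessary (Theorem 6). Under randomized Gap-ETH, they also exclude time $2^{o(E)}$ times a polynomial (Theorem 7).
- **A matching algorithm.** For $B\ge1$ and $0<\xi\le1$, a randomized working set method takes time $2^{O(E)}$ times a polynomial and uses $O(E)$ support vectors (Theorem 10). For the hard margin loss, this removes the factor $\log(1/\xi)$ from the exponent obtained through [10], [11].

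The order of $E$ in the main cases is as follows.

| Loss | $\nu$ | With bias | Without bias |
|---|---|---|---|
| Hard margin | $0$ | $B^2/\xi$ | $B^2/\xi$ |
| Slide | $(0,1)$ | $B^2/\xi$ | $B^2/(\xi(\xi+1-\nu))$ |
| Ramp | $1$ | $B^2/\xi$ | $B^2/\xi^2$ |
| Hinge truncated at $2$ | $2$ | $B^2/\xi^2$ | $B^2/\xi^2$ |

Section II studies the loss under rescaling. Section III proves the lower bounds, Section IV gives the algorithm and its analysis, and Section V concludes.

## II. Scaling analysis for the $\ell_s$ loss function

In this section we show that a uniform increase of all margins can be simulated by changing only the scale and the bias of a classifier. The cost of doing so explains the parameter $\kappa$. We first fix the terminology.

**Definition 1.** An *instance* consists of a rational training set, rational parameters $C,\epsilon,v$, and a rational $R>0$ with $\|x_i\|\le R$ for all $i$.

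- (a) A classifier $(w,b)$ is *$B$-bounded* if $R\|w\|\le(1-\epsilon)B$. An instance is *$B$-bounded* if it has a $B$-bounded global minimizer.
- (b) A classifier is a *$\xi$-approximate solution* if $F(w,b)\le(1+\xi)F^*$.
- (c) A classifier *has at most $k$ support vectors* if $w$ is a linear combination of at most $k$ samples.

The distance from the decision hyperplane to the region of zero loss is $(1-\epsilon)/\|w\|$. Thus $B$ bounds the usual ratio of radius to margin.

The next proposition removes the parameter $\epsilon$.

**Proposition 2.** Write $F_{\epsilon,v,C}$ for the objective in (1). Then

$$F_{\epsilon,v,C}\big((1-\epsilon)w,(1-\epsilon)b\big)=(1-\epsilon)^2F_{0,\nu,C/(1-\epsilon)^2}(w,b).$$

*Proof.* We have $u_i((1-\epsilon)w,(1-\epsilon)b)-\epsilon=(1-\epsilon)u_i(w,b)$ and $v-\epsilon=(1-\epsilon)\nu$. Hence each sample has the same loss on both sides. ∎

This correspondence preserves every notion in Definition 1. From now on we take $\epsilon=0$ and $v=\nu$, and write the loss as

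$$\ell(t)=\mathbb P(t>\nu U),\qquad U\text{ uniform on }[0,1].$$

The function $\ell$ is nondecreasing and lower semicontinuous, and it is concave on $(0,\infty)$. It equals $1$ for $t>\nu$, and $\ell(st)\le s\ell(t)$ for $s\ge1$.

**Proposition 3.** Let $\bar\ell(t):=\frac13\sum_{k=0}^2\ell(3t-2k)$. For $\lambda\in[0,1]$, let $\tilde\ell:=(1-\lambda)\ell+\lambda\bar\ell$. Then $\tilde\ell\le\ell$, and

$$\tilde\ell(t)\le\ell\big(t-\lambda(2-\nu)/3\big)\qquad\text{for }t>2/3.$$

*Proof.* Splitting the range of $U$ into thirds gives

$$\ell(t)=\frac13\sum_{k=0}^2\ell(3t-k\nu).$$

Since $\nu\le2$, we get $\bar\ell\le\ell$.

Now let $t>2/3$ and $t':=t-(2-\nu)/3>0$. The same identity gives

$$3\ell(t')=\ell(3t-2+\nu)+\ell(3t-2)+\ell(3t-2-\nu).$$

The first term equals $1$, and the last is at least $\ell(3t-4)$. Hence $\bar\ell(t)\le\ell(t')$. By concavity, $\tilde\ell(t)\le\ell((1-\lambda)t+\lambda t')$. ∎

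Define

$$F_\tau(w,b):=\frac12\|w\|^2+C\sum_{i=1}^m\ell\big(u_i(w,b)-\tau\big),\qquad \Phi(w):=\min_{s,c\in\mathbb R}F(sw,c),$$

where $c=0$ in the model without bias.

The minimum defining $\Phi(w)$ is attained and can be found in polynomial time. Indeed, the lines $u_i(sw,c)=0$ and $u_i(sw,c)=\nu$ divide the $(s,c)$-plane into $O(m^2)$ relatively open faces. On each face, $F$ equals a convex quadratic that is nonnegative there. By lower semicontinuity, $F$ is at most that quadratic on the closure of the face. It therefore suffices to solve one convex quadratic program per face, and such programs can be solved exactly in polynomial time [19]. Without bias, the same argument applies on the line $c=0$.

**Proposition 4.** For every classifier $(w,b)$ of the model under consideration:

- (a) $\Phi(w)\le(1-\tau)^{-2}F_\tau(w,b)$ for $0\le\tau<1$;
- (b) $\Phi(w)\le F_\tau(w,b)+9\lambda\|w\|^2$ for $\lambda\in[0,1]$ and $\tau=\lambda\kappa/24$.

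*Proof.* (a) For $s=1/(1-\tau)$ we have $u_i(sw,sb)=s(u_i(w,b)-\tau)$. Hence $F(sw,sb)\le s^2F_\tau(w,b)$.

(b) Fix a sample and write $u=u_i(w,b)$.

*Case I: without bias.* The claim is trivial if $\kappa=0$, so let $\kappa=1-\nu>0$. Multiplying $w$ by $1+\lambda$ changes $u$ to $u'=u-\lambda(1-u)$. If $u-\tau>\nu$, then $\ell(u-\tau)=1$. Otherwise $1-u\ge\kappa-\tau\ge\kappa/24$, so $u'\le u-\tau$. In both cases $\ell(u')\le\ell(u-\tau)$. The regularizer increases by at most $\frac32\lambda\|w\|^2$.

*Case II: with bias.* Here $\tau\le1/12$. Put $s=1+4\tau\le4/3$ and choose a random classifier as follows. With probability $1-\lambda$, take $(sw,sb)$. With probability $\lambda/3$ each, take $(3sw,3sb+c)$ for $c=-2,0,2$.

Whatever its label, the sample has expected loss $\tilde\ell(u')$, where

$$u'=1-s(1-u)=u+4\tau(u-1).$$

We claim that $\tilde\ell(u')\le\ell(u-\tau)$.

- If $u-\tau>\nu$, the right side equals $1$.
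- If $u'\le2/3$, then $1-u\ge1/(3s)\ge1/4$. So $u'\le u-\tau$, and we use $\tilde\ell\le\ell$.
- Otherwise $u\le2+\tau$, so $u'\le u+5\tau$. Proposition 3 gives $\tilde\ell(u')\le\ell(u'-8\tau)\le\ell(u-\tau)$.

Finally, $s^2\le(1+\lambda/3)^2\le1+\lambda$. The expected regularizer is therefore

$$\tfrac12s^2(1+8\lambda)\|w\|^2\le\tfrac12(1+17\lambda)\|w\|^2.$$

Since $\Phi(w)$ is at most the expected objective value, (b) follows. ∎

## III. Lower bounds for $\ell_s$-SVM

In this section we construct a family of instances and solve them exactly. Encoding a vertex set by the inner products that exceed a threshold is an idea also used in [12].

Let $G$ be a graph on $[N]$ with maximum degree at most $D$, where $D\ge4$ is a perfect square. Write $\alpha(G)$ for its independence number and $e(S)$ for the number of edges inside $S\subseteq[N]$. Deleting one endpoint of each such edge shows that

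$$|S|-e(S)\le\alpha(G).\tag{3}$$

Attach half-edges to the vertices until every degree equals $D$, and introduce one coordinate for each edge and each half-edge. Let $z_i$ have entries $\pm1/\sqrt D$ in the $D$ coordinates incident to $i$ and zero elsewhere, with opposite signs at the two ends of an edge. The $z_i$ are rational unit vectors. For $i\ne j$, the product $\langle z_i,z_j\rangle$ is $-1/D$ if $i,j$ are adjacent and $0$ otherwise. Thus $z_S:=\sum_{i\in S}z_i$ satisfies

$$\|z_S\|^2=|S|-2e(S)/D.\tag{4}$$

Take rational $B\ge3$ and $0<a\le1$, put $\beta:=3/B$ and $H:=B^2/9$, and assume

$$Na(a+\kappa)\le H.\tag{5}$$

Define

$$\theta:=a\Big(\frac12-\frac1D\Big),\qquad \eta:=a-\theta,\qquad \nu':=\max\{\nu,\eta\},\qquad \zeta:=1-\nu'-\theta,$$

$$C:=a\nu',\qquad M:=2N+\lceil H/a+H/C\rceil,\qquad V:=H/2+CN.$$

The training set has one additional coordinate, written first. It consists of

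- $M$ copies of $(\beta,0)$ with label $+1$ and $M$ copies of $(-\beta,0)$ with label $-1$, called *anchors*;
- one *vertex sample* $(\zeta\beta,z_i)$ with label $+1$ for each $i\in[N]$.

Since $|\zeta|\le3/2$ and $\beta\le1$, we may take $R=2$.

**Theorem 5.** Assume (5). In either model, the instance above is $B$-bounded and

$$F^*=V-\frac{a^2}{D}\,\alpha(G).$$

Moreover, let $w=(w_0,w')$ and $S:=\{i:\langle w',z_i\rangle>\theta\}$. If $F(w,b)<2V$, then

$$F(w,b)\ge V-\frac{a^2}D\big(|S|-e(S)\big).\tag{6}$$

*Proof.* We first prove (6). Since $\nu'\ge\nu$,

$$C\ell(u)\ge\min\{C,au_+\}\ge C-a(\nu'-u)_+\qquad\text{for all }u.\tag{7}$$

Write $\beta w_0=1+t$, and put $\mu:=(|b|-t)_+$ and $t':=t+\mu\ge|b|$.

The anchors have $u=-t\mp b$, so by (7) they contribute at least $M\min\{C,a\mu\}$ to $F$. Since $MC\ge2V>F(w,b)$, their contribution is at least $Ma\mu$.

The vertex sample $i$ has

$$u_i=\nu'+\theta-\langle w',z_i\rangle-(\zeta t+b).$$

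We have $|b|\le t'$, and $b=0$ in the model without bias. So in both models

$$\zeta t+b=\zeta t'+b-\zeta\mu\le(1-\nu)t'+|b|+2\mu\le\kappa t'+2\mu.$$

By (7), the vertex samples contribute at least

$$CN-a\sum_{i\in S}\big(\langle w',z_i\rangle-\theta\big)-aN(\kappa t'+2\mu).$$

Also $\frac12w_0^2=\frac H2(1+t)^2\ge\frac H2+H(t'-\mu)$. Adding these bounds gives

$$F(w,b)\ge V+(H-aN\kappa)t'+(Ma-H-2aN)\mu+\Big[\tfrac12\|w'\|^2-a\langle w',z_S\rangle+a\theta|S|\Big].$$

The coefficients of $t'$ and $\mu$ are nonnegative, by (5) and the choice of $M$. By (4), the bracket is at least

$$-\frac{a^2}2\|z_S\|^2+a\theta|S|=-\frac{a^2}D\big(|S|-e(S)\big).$$

This proves (6). Together with (3), it shows that every classifier has value at least $V-a^2\alpha(G)/D$.

Conversely, let $I$ be a maximum independent set, and take $w=(1/\beta,az_I)$ and $b=0$. The anchors have zero loss. For $i\in I$ we have $u_i=\nu'-\eta$. Both when $\nu\ge\eta$ and when $\nu<\eta$, this gives $C\ell(u_i)=C-a\eta$. Every other vertex sample contributes at most $C$. Hence

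$$F(w,0)\le V+\Big(\frac{a^2}2-a\eta\Big)|I|=V-\frac{a^2}D\alpha(G).$$

So $(w,0)$ is a global minimizer. By (5), $R^2\|w\|^2\le4(H+a^2N)\le8H\le B^2$. ∎

For $\nu>0$, no sample has $u_i=\nu$ at this minimizer. It therefore meets the nondegeneracy assumption in the necessary optimality condition of [5].

We will use instances for which (5) is tight within a factor $2$. Since $a+\kappa\le3$ and $C\le2a$,

$$N\ge\frac H{2a(a+\kappa)}\quad\Longrightarrow\quad F^*\le V\le5aN.\tag{8}$$

The first consequence needs no complexity assumption.

**Theorem 6 (Number of support vectors).** Let $B\ge3$ and $0<\xi\le1/120$ be rational. For all admissible rational $\epsilon,v$ and in either model, there is a $B$-bounded instance on which every $\xi$-approximate solution needs at least $10^{-5}E$ support vectors.

*Proof.* Take $D=4$, $a=40\xi$, and the graph without edges on $N=\lfloor H/(a(a+\kappa))\rfloor$ vertices. Since $H\ge1$ and $a\le1/3$, we have $N\ge1$. Hence (5) and (8) apply.

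Let $(w,b)$ be a $\xi$-approximate solution with at most $k$ support vectors. The $z_i$ are orthonormal and $\theta>0$, so $|S|\le k$. Also $F(w,b)<2V$. Theorem 5 gives

$$\frac{a^2}4(N-k)\le F(w,b)-F^*\le5\xi aN=\frac{a^2N}8.$$

Therefore $k\ge N/2\ge H/(4a(a+\kappa))\ge E/57600$. ∎

For the running time we use the following standard hypothesis [16], [17].

**Randomized Gap-ETH.** There are constants $c,\sigma_0>0$ such that no randomized algorithm with running time $O(2^{cn})$ can distinguish, with probability $2/3$, between satisfiable 3CNF formulas with $n$ variables and $O(n)$ clauses and those in which every assignment violates a fraction $\sigma_0$ of the clauses.

Papadimitriou and Yannakakis [18] give gap-preserving reductions of linear size from 3SAT to bounded-occurrence 3SAT, and from there to independent set in bounded-degree graphs. Hence the hypothesis yields constants $D$ and $\sigma>0$ for which the following problem has no randomized algorithm with running time $2^{o(N_0)}$.

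> **Gap-IS.** Given an integer $k$ and a graph $G_0$ with $N_0$ vertices and maximum degree at most $D$, distinguish $\alpha(G_0)\ge k$ from $\alpha(G_0)\le k-\sigma N_0$.

We may assume that $D\ge4$ is a perfect square and that $\sigma\le1$ is rational. Put $\xi_0:=\sigma/(6D)$.

**Theorem 7 (Running time).** Assume randomized Gap-ETH and fix either model. Let $(\epsilon_j,v_j,B_j,\xi_j)_{j\ge1}$ be admissible rational parameters, computable in time polynomial in $j$. Suppose that $B_j\ge3$, that $\xi_j\le\xi_0$, and that the corresponding values in (2) satisfy $E_j=\Theta(j)$.

Then no randomized algorithm finds, with probability $2/3$, a $\xi_j$-approximate solution of every $B_j$-bounded instance with loss parameters $\epsilon_j,v_j$ in time $2^{o(E_j)}$ times a polynomial in the input size.

*Proof.* Suppose that such an algorithm exists, and let $(G_0,k)$ be an input of Gap-IS. For the $j$-th parameters, put

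$$a:=6D\xi_j/\sigma\le1,\qquad X:=\frac H{a(a+\kappa)}=\Theta(E_j).$$

Choose $j=\Theta(N_0)$ with $X\ge N_0$. Let $G$ consist of $q=\lfloor X/N_0\rfloor$ disjoint copies of $G_0$. It has $N=qN_0\in[X/2,X]$ vertices, so (5) and (8) apply.

Both $B_j^2$ and $1/\xi_j$ are at most $3E_j=O(N_0)$, and $C\ge a^2/2$. The instance of Theorem 5 can therefore be constructed in time polynomial in $N_0$.

If $\alpha(G_0)\ge k$, every $\xi_j$-approximate solution has value at most

$$V-\frac{a^2qk}D+5\xi_jaN=V-\frac{a^2qk}D+\frac56\cdot\frac{\sigma a^2N}D.$$

If $\alpha(G_0)\le k-\sigma N_0$, every classifier has value at least

$$V-\frac{a^2qk}D+\frac{\sigma a^2N}D.$$

Evaluating $F$ at the output thus solves Gap-IS in time $2^{o(N_0)}$, a contradiction. ∎

For any fixed loss, Theorem 7 covers both $B=3$ with $\xi\to0$ and fixed $\xi\le\xi_0$ with $B\to\infty$. It also allows the loss to vary with $\xi$.

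## IV. Matching algorithm

In this section we show that both lower bounds are attained. Growing a working set and tracking the norm of its solution is the coreset method of [13], [14]. Adding a randomly chosen violated constraint, in the hope that it is not an outlier, is the method of [9]–[11].

Those algorithms sample uniformly from a set of candidates, and a step may succeed with probability only of order $\xi$. We sample according to the rank of the violation. Proposition 4 will show that an unlikely choice makes correspondingly large progress.

### A. Working set

Let $B\ge1$ and $0<\xi\le1$ be rational. Replacing $(x_i,w,C)$ by $(x_i/R,Rw,R^2C)$ multiplies $F$ by $R^2$, so we assume $R=1$. Put

$$\delta:=\frac1{\lceil6/\xi\rceil}\in\Big[\frac\xi7,\frac\xi6\Big],\qquad J:=\frac3\delta,\qquad \omega:=\frac CJ,\qquad t_l:=\frac{\nu(l-1)}J\quad(l\in[J]).$$

A *pair* $(i,l)\in[m]\times[J]$ stands for the constraint $u_i(w,b)\le t_l$. Its *deficit* at $(w,b)$ is $u_i(w,b)-t_l$. The function $\hat\ell(t):=\frac1J\#\{l:t>t_l\}$ arises by rounding $U$ down to a multiple of $1/J$. Hence

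$$\ell(t)\le\hat\ell(t)\le\ell(t+2/J).\tag{9}$$

A *working set* $T$ is a set of pairs. For a fixed bias $b$, define

$$w_T:=\arg\min\big\{\|w\|^2:\ u_i(w,b)\le t_l\ \text{ for all }(i,l)\in T\big\}.\tag{10}$$

By the KKT conditions, $w_T$ is a linear combination of at most $|T|$ samples.

Let $\mathcal B$ be the set of multiples of $1/J$ in $[-3B,3B]$. In the model without bias, let $\mathcal B=\{0\}$.

**Lemma 8.** For every $B$-bounded classifier $(w^*,b^*)$ there is a classifier $(\bar w,\bar b)$ with $\bar b\in\mathcal B$ such that

$$W:=\|\bar w\|^2\le2B^2,\qquad K:=W/2+\omega\bar p\le(1+\delta)^2F(w^*,b^*),$$

where $\bar p$ is the number of pairs violated by $(\bar w,\bar b)$.

*Proof.* Clipping $b^*$ to $[-B-1,B+1]$ increases no loss, because $|\langle w^*,x_i\rangle|\le B$. So assume $|b^*|\le B+1$. Let $\bar w=(1+\delta)w^*$, and obtain $\bar b\in\mathcal B$ by rounding $(1+\delta)b^*$ toward zero to a multiple of $1/J$. Then

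$$u_i(\bar w,\bar b)+2/J\le(1+\delta)u_i(w^*,b^*)-\delta+3/J=(1+\delta)u_i(w^*,b^*).$$

By (9),

$$\omega\bar p=C\sum_i\hat\ell(u_i(\bar w,\bar b))\le(1+\delta)C\sum_i\ell(u_i(w^*,b^*)).$$

Both claims follow. ∎

### B. Algorithm framework

For integers $p\ge0$ and $h\ge1$, define the blocks

$$I_j:=\{r\in\mathbb Z:\ p-(j-1)h<r\le p-(j-2)h\},\qquad j\ge1.$$

Each block has $h$ elements, and together they partition the integers up to $p+h$. Put

$$\Lambda:=\Big\lceil\frac{2\cdot10^6B^2}{\delta(\delta+\kappa)}\Big\rceil=O(E).$$

**Algorithm 1 (Working set method with sampling by rank).**

For every $b\in\mathcal B$, $p\in\{0,\dots,mJ\}$ and $h\in[mJ]$, perform $2\cdot6^\Lambda$ independent runs. A run starts with $T=\emptyset$ and repeats the following steps at most $\Lambda+1$ times.

1. Compute $w_T$ by (10). End the run if (10) is infeasible.
2. Record a classifier $(sw_T,c)$ that attains $\Phi(w_T)$.
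3. Sort the pairs by their deficits at $(w_T,b)$, so that $d_1\ge d_2\ge\dots\ge d_{mJ}$.
4. Draw $j\ge1$ with probability $1/(j(j+1))$, and draw $r$ uniformly from $I_j$.
5. If $r\in[mJ]$, add the pair of rank $r$ to $T$. Otherwise end the run.

Return the recorded classifier with the smallest value of $F$.

### C. Complexity analysis

Fix a $B$-bounded classifier $(w^*,b^*)$ and the quantities of Lemma 8. Call $T$ *successful* if $\Phi(w_T)\le(1+2\delta)K$.

If the empty set is successful, every run meets a successful set at once, since $w_\emptyset=0$. This happens when $W=0$, because then $\Phi(0)\le F(0,\bar b)\le K$ by (9). In the next lemma we therefore assume $W>0$, and consider a run with

$$b=\bar b,\qquad p=\bar p,\qquad h=\lceil\delta K/\omega\rceil\ge1.\tag{11}$$

Call $T$ *clean* if $(\bar w,\bar b)$ satisfies all its constraints. For a clean set, (10) is feasible and $g_T:=W-\|w_T\|^2$ lies in $[0,W]$.

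**Lemma 9.** Let $T$ be clean and not successful. Then $p+h\le mJ$, and every $r\in I_j$ with $r\ge1$ satisfies

$$d_r>\frac1{436}\Big(j\delta+\frac{\kappa g_T}W\Big).$$

*Proof.* We have

$$(1+2\delta)K<F(w_T,b)\le W/2+Cm=K+\omega(mJ-p).$$

So the integer $mJ-p$ exceeds $\delta K/\omega$ and is at least $h$.

Let $r\in I_j$ with $r\ge1$. Since $\omega(h-1)\le\delta K\le\omega h$,

$$-K\le\omega(r-1-p)\le\omega(h-1)-(j-1)\omega h\le(2-j)\delta K.$$

In particular, $j\delta\le1+2\delta\le2$.

If $\tau\ge d_r$, at most $r-1$ pairs have deficit greater than $\tau$. By (9),

$$F_\tau(w_T,b)\le\frac{W-g_T}2+\omega(r-1)\le(1+2\delta-j\delta)K-\frac{g_T}2.\tag{12}$$

We apply this to two values of $\tau$.

(a) Let $\tau=j\delta/4\le1/2$. If $\tau\ge d_r$, then (12) gives

$$F_\tau(w_T,b)\le(1+2\delta-4\tau)K\le(1+2\delta)(1-2\tau)K\le(1+2\delta)(1-\tau)^2K.$$

By Proposition 4(a), $T$ would be successful. Hence $4d_r>j\delta$.

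(b) Let $\lambda=g_T/(18W)$ and $\tau=\lambda\kappa/24$. Then $9\lambda\|w_T\|^2\le g_T/2$. If $\tau\ge d_r$, then (12) and Proposition 4(b) would again make $T$ successful. Hence $432d_r>\kappa g_T/W$.

Adding the two inequalities completes the proof. ∎

**Theorem 10.** Let $B\ge1$ and $0<\xi\le1$. In either model, Algorithm 1 runs in time $2^{O(E)}$ times a polynomial in the input size, and its output $(w,b)$ has $O(E)$ support vectors. For every $B$-bounded classifier $(w^*,b^*)$, with probability at least $2/3$,

$$F(w,b)\le(1+\xi)F(w^*,b^*).$$

In particular, on a $B$-bounded instance the output is a $\xi$-approximate solution with probability at least $2/3$. The implied constants are absolute.

*Proof.* The number of triples $(b,p,h)$ and the cost of one step are polynomial in the input size, $B$ and $1/\xi$. Since $B^2$ and $1/\xi$ are at most $3E$, the time bound follows. Every recorded classifier has at most $\Lambda$ support vectors.

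A successful set yields a recorded classifier of value at most

$$(1+2\delta)(1+\delta)^2F(w^*,b^*)\le e^{2\xi/3}F(w^*,b^*)\le(1+\xi)F(w^*,b^*).$$

It remains to show that some run meets a successful set. We may assume that the empty set is not successful. Then $W>0$, and by Lemma 9 the algorithm tries the triple (11).

*First, we define a potential.* For $g\in[0,W]$, let

$$\Psi(g):=\frac{2\cdot436^2}{\sqrt\delta}\int_0^g\Big(\delta+\frac{\kappa t}W\Big)^{-3/2}dt.$$

Direct integration and $W\le2B^2$ give

$$\Psi(W)=\frac{4\cdot436^2\,W}{\delta\sqrt{\delta+\kappa}\,\big(\sqrt\delta+\sqrt{\delta+\kappa}\big)}\le\frac{4\cdot436^2\,W}{\delta(\delta+\kappa)}\le\Lambda.$$

*Second, we bound the progress of one step.* Let $T$ be clean and not successful. Suppose that adding the pair of rank $r\in I_j$ gives a clean set $T'$.

The vector $w_{T'}$ is feasible for $T$, and $w_T$ is the projection of the origin onto that feasible set. Hence

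$$\|w_{T'}\|^2\ge\|w_T\|^2+\|w_{T'}-w_T\|^2.$$

The new constraint has deficit $d_r>0$ at $w_T$ and holds at $w_{T'}$. Since $\|x_i\|\le1$, we get $\|w_{T'}-w_T\|\ge d_r$. Thus $g_T-g_{T'}\ge d_r^2$.

The integrand in $\Psi$ is nonincreasing, so Lemma 9 yields

$$\Psi(g_T)-\Psi(g_{T'})\ge\frac{2\,(j\delta+\kappa g_T/W)^2}{\sqrt\delta\,(\delta+\kappa g_T/W)^{3/2}}\ge2\sqrt j.\tag{13}$$

*Third, we bound the probability of success.* We prove the following claim by induction on $k\ge0$.

> If $T$ is clean and $\Psi(g_T)<2(k+1)$, then a run started at $T$ meets a successful set within $k$ additions with probability at least $e^{-\Psi(g_T)}$.

The claim is trivial if $T$ is successful, so suppose that it is not. The classifier $(\bar w,\bar b)$ violates exactly $p$ pairs. Hence at least $h$ of the ranks $1,\dots,p+h$ lead to a clean set $T'$. By (13), each such $T'$ satisfies $0\le\Psi(g_{T'})<2k$. So $k\ge1$, and the induction hypothesis applies to $T'$.

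Since $1+j\le e^{\sqrt j}$, a given rank in $I_j$ is drawn with probability

$$\frac1{hj(j+1)}\ge\frac{e^{-2\sqrt j}}h.$$

By (13), each rank that leads to a clean set contributes at least

$$\frac{e^{-2\sqrt j}}h\,e^{-\Psi(g_{T'})}\ge\frac{e^{-\Psi(g_T)}}h$$

to the probability of success. Summing over $h$ such ranks proves the claim.

Finally, take $T=\emptyset$ and $k=\Lambda$. One run with the triple (11) succeeds with probability at least $e^{-\Lambda}$. To implement Step 4 with fair coins, round the probability of each rank in $[mJ]$ down to a power of two, and end the run with the remaining probability. This loses a factor of at most $2^\Lambda$, so a run still succeeds with probability at least $6^{-\Lambda}$. All $2\cdot6^\Lambda$ runs fail with probability at most $e^{-2}<1/3$. ∎

## V. Conclusion

For $B$-bounded instances with $B\ge3$ and small $\xi$, the quantity $E=B^2/(\xi(\xi+\kappa))$ governs the approximation of $\ell_s$-SVM. It is the worst-case order of the number of support vectors required. Under randomized Gap-ETH, it is also the optimal order of the exponent in the running time.

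In the model of [5], $E$ has order $B^2/\xi$ for all Slide parameters, just as for the discontinuous hard margin loss. The order changes only when the truncation point approaches the opposite margin boundary or, without a bias term, the decision hyperplane.

These results concern the training objective in the worst case, and they make no claim about test accuracy. The constants in Algorithm 1 are large, and its purpose is to show that the lower bounds cannot be raised.
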